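\documentclass[11pt]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\Rec}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\sV}{\mathsf V}
\newcommand{\sS}{\mathsf S}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\Phigh}{\Pi_{\mathrm{high}}}
\allowdisplaybreaks

\title{The worst-case query complexity of testing $d$-dimensional quantum channels with source-code access}
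\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testers that decide whether a quantum channel equals a known target or is $\varepsilon$-far from it in diamond distance, given its \emph{source code}: controlled access to a unitary dilation and its inverse. For input dimension $\din$, output dimension $\dout$, and $\varepsilon$ below an absolute constant, we show that
(i) $O(\sqrt{\din}\,\dout/\varepsilon)$ queries suffice for every target;
(ii) this many are necessary for the completely depolarizing target whenever $\dout=O(\din)$.
The worst-case complexity in dimension $d$ is therefore $\Theta(d^{3/2}/\varepsilon)$, compared with the known $\Theta(\sqrt d/\varepsilon)$ for unitary targets. We also show that
(iii) a unitary gate with depolarizing noise of rate $p$ takes $\Theta((\sqrt d+\sqrt p\,d^{3/2})/\varepsilon)$ queries, provided $\varepsilon$ is at most a small constant times $p$.
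Bounds (i) and (ii) also hold for testing equality of two unknown channels, and for testing membership in the set of state-replacement channels.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

We study how many queries it takes to certify a quantum channel when the tester can run a unitary implementation of it both forwards and backwards. This is called source-code access \cite{KO23,CWZ26}. It is the natural black-box model for checking the equivalence of circuits that introduce ancillas and discard qubits.

For a unitary target in dimension $d$, the answer is $\Theta(\sqrt d/\varepsilon)$ \cite{JO26,CWZ26}. At the other extreme lies the completely depolarizing channel $\D(X):=\tr(X)I/\dout$. Ghosh, Jackson and Datta \cite{GJD26} proved that certifying $\D$ takes $\Omega(\din\dout/\varepsilon^2)$ queries for coherent adaptive testers that can only call the channel. Their hard channels differ from $\D$ on one hidden input direction, and their proof counts how often that direction is hit. This works because each call measures its input irreversibly. With the source code, a tester can undo a call and search for the hidden direction in superposition. We therefore ask:

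\begin{center}
\textit{How many queries does it take to certify a general quantum channel\\ when its implementation can be reversed?}
\end{center}

\begin{problem}
\label{prob:cert}
Let $\din,\dout\ge2$, and let $\N:\mathcal L(\C^{\din})\to\mathcal L(\C^{\dout})$ be a known channel. Given source-code access (Def.~\ref{def:tester}) to an unknown channel $\M$ of the same dimensions, decide with success probability at least $2/3$ between
\[
 H_0:\ \M=\N \qquad\text{and}\qquad H_1:\ \|\M-\N\|_\diamond\ge\varepsilon .
\]
\end{problem}

\subsection{Results}

Theorem~\ref{thm:upper} solves Problem~\ref{prob:cert} for every target with $O(\sqrt{\din}\,\dout/\varepsilon)$ queries. Our main result is the lower bound of Theorem~\ref{thm:lower}. For an absolute constant $c_0$ and $\varepsilon\le c_0p$, every target of the form $(1-p)\N'+p\D$, with $\N'$ an arbitrary channel, requires
\[
 \Omega\Big(\sqrt{p\,\din\dout\min\{\din,\dout\}}\,\big/\,\varepsilon\Big)
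\]
queries. For constant $p$ and $\dout=O(\din)$, the two bounds match up to a constant factor. In this regime a constant amount of depolarizing noise makes any target as hard as the hardest one. To our knowledge, the best previous lower bound in this model, for any $d$-dimensional target, was $\Omega(\sqrt d/\varepsilon)$. Theorem~\ref{thm:gate} determines the dependence on $p$ when $\N'$ is unitary. Table~\ref{tab:results} collects the bounds.

The tester of Theorem~\ref{thm:upper} is simple. Running the source code, applying a Weyl operator to the output, and running the code backwards implements the Heisenberg-picture image of that operator. We subtract the image under the target and amplify the difference.

The lower bound keeps the hidden direction of \cite{GJD26}: a Haar-random input $v$ is mapped to a random state $\rho$, and orthogonal inputs are depolarized. A direct hybrid argument gives only $\sqrt{\din}/\varepsilon$. We gain the remaining factor in three steps, described here for $p=1$ and $\dout\le\din$.

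First, we scramble the environment with a random isometry. The tester then effectively holds only a label for each environment register, while the register itself sits in a \emph{record} out of reach. An inverse query can still remove a register from the record.

Second, the alternative dilation is the null dilation followed by a positive operator $H^{1/2}$ on the environment. We approximate the state under the alternative by applying $H^{1/2}$ to every recorded register of the null state. Forward queries preserve this relation exactly. An inverse query violates it by only about $\varepsilon/(\sqrt{\din}\,\dout)$ in root mean square.

Third, this map does not preserve norms, so we truncate it on records of high weight. Truncating by the number of hits, as in \cite{GJD26}, is too costly here, because truncation errors now add coherently. We use instead that high weight requires a long row in a Young diagram of the record, and that the tester can build such rows only slowly.

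The bounds carry over to the membership problem posed in \cite{GJD26}.

\begin{problem}
\label{prob:SR}
Given source-code access to $\M$, decide with success probability at least $2/3$ whether $\M$ is a state-replacement channel $X\mapsto\tr(X)\sigma$, or is at diamond distance at least $\varepsilon$ from all such channels.
\end{problem}

\begin{corollary}
\label{cor:SR}
Let $\din,\dout\ge2$, $\dout=O(\din)$ and $0<\varepsilon\le c_0/2$. Problem~\ref{prob:SR} has query complexity $\Theta(\sqrt{\din}\,\dout/\varepsilon)$. So does the version of Problem~\ref{prob:cert} in which $\N$ is also unknown and given by source code.
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

Two cases remain open. For $\dout\gg\din$, our worst-case bounds differ by a factor $\sqrt{\dout/\din}$. Also, as in \cite{CWZ26}, the model has no queries to the complex conjugate or transpose of the source code, and our lower bound does not cover them.

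\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
\textbf{Testing task}&\textbf{Access model}&\textbf{Query complexity}\\
\hline
Unitary&Source code&$\Theta(\sqrt d/\varepsilon)$ \cite{JO26,CWZ26}\\
\hline
Completely depolarizing&Incoherent&$\widetilde\Theta(d^{7/2}/\varepsilon^2)$ \cite{FFGO23,Sen26}\\
Completely depolarizing&Coherent&$\Omega(d^2/\varepsilon^2)$ \cite{GJD26}\\
General&Coherent&$O(d^3/\varepsilon^2)$ \cite{FFGO23,BOW19}\\
\hline
General (worst case)&Source code&$\Theta(d^{3/2}/\varepsilon)$, Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
Completely depolarizing&Source code&$\Theta(d^{3/2}/\varepsilon)$, Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
Depolarized gate, $\varepsilon\le c_0p$&Source code&$\Theta((\sqrt d+\sqrt p\,d^{3/2})/\varepsilon)$, Theorem~\ref{thm:gate}\\
All state-replacement channels&Source code&$\Theta(d^{3/2}/\varepsilon)$, Cor.~\ref{cor:SR}\\
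\hline
\end{tabular}
\caption{Adaptive, ancilla-assisted testing in diamond distance, for $\din=\dout=d$ and sufficiently small $\varepsilon$. Incoherent and coherent testers call only the channel, without and with quantum memory respectively.}
\label{tab:results}
\end{table}

\subsection{Related Work}

\paragraph{State Testing:}
Certifying a $d$-dimensional state takes $\Theta(d/\varepsilon^2)$ copies in the worst case \cite{OW15,BOW19}. Gily\'en and Li \cite{GL20} showed that $O(d/\varepsilon)$ queries suffice given a unitary that prepares a purification, together with its inverse. Theorem~\ref{thm:upper} extends that bound to channels. Lower bounds in the purified model can be obtained by sample-to-query lifting \cite{WZ25,TWZ25}. Lifting yields the square root of a sample lower bound, which is of order $\sqrt d/\varepsilon$ for mixedness testing.

\paragraph{Channel Testing:}
Fawzi, Flammarion, Garivier and Oufkir \cite{FFGO23} studied incoherent certification of $\D$, already using a hidden input direction. An adaptive lower bound nearly matching their algorithm is reported in \cite{Sen26}. General targets are treated in \cite{RAS24}, and coherent testers for $\D$ in \cite{GJD26}. Chen, Wang and Zhang \cite{CWZ26} proved that incoherent, coherent and source-code access form a strict hierarchy for unitary targets, and asked for other such problems. Table~\ref{tab:results} shows that certifying $\D$ is one. An exponential advantage of source-code access for another task appears in \cite{AYI26}. When the circuits are given as text, distinguishing them in diamond distance is QIP-complete \cite{RW05}.

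\paragraph{Techniques:}
Our record is a simple variant of Zhandry's compressed oracle \cite{Zha19} and of path recording \cite{MH25,FLM26}. The recursion in Lemma~\ref{lem:null} is the usual one for such oracles. We accumulate errors by the hybrid method of \cite{BBBV97}, and follow \cite{GJD26} in controlling joint hits by Haar moments. What we add is the reweighting of the record, its analysis under inverse queries, and the truncation through Young diagrams.

\section{Notation and Preliminaries}

\subsection{Operator and channel notation}

Write $a:=\din$, $b:=\dout$, $h:=\min\{a,b\}$, $A:=\C^a$, $B:=\C^b$ and $\tau:=I/b$. An unadorned norm is the Euclidean or operator norm, and $\|\cdot\|_1,\|\cdot\|_2$ are Schatten norms. The symbols $\lesssim,\gtrsim$ hide absolute constants. For an observable $w$, a symbol such as $\one[w\ge k]$ denotes a spectral projector. We omit identity tensor factors.

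Let $J_\K:=\sum_{i,j}|i\rangle\langle j|\otimes\K(|i\rangle\langle j|)$ be the Choi matrix of a Hermiticity-preserving map $\K$ from $A$ to $B$. Its diamond norm is the maximum of $\|(C\otimes I)J_\K(C^\dagger\otimes I)\|_1$ over $\|C\|_2=1$. H\"older's inequality gives, as in \cite[Lemma~C.1]{FFGO23},
\begin{equation}
\label{eq:diamond}
 \|\K\|_\diamond\le\sqrt b\,\|J_\K\|_2 .
\end{equation}

\subsection{Haar moments and permutations}

We identify a permutation with the operator that permutes tensor factors. For a Haar-random unit vector $v\in A$ and $P:=|v\rangle\langle v|$,
\begin{equation}
\label{eq:haar}
 \E_v P^{\otimes k}=\frac{\sum_{\pi\in S_k}\pi}{a(a+1)\cdots(a+k-1)}\preceq\frac{k!}{a^k}\,I .
\end{equation}

The space of a finite set $T$ of identical registers splits into isotypic components under permutations of $T$, indexed by Young diagrams. The \emph{width} $w(T)$ is the observable whose value on a component is the length of the longest row or column of its diagram, with $w(\emptyset)=0$.

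\begin{lemma}[Jucys--Murphy elements \cite{Juc74,OV96}]
\label{lem:JM}
Let the registers have dimension $D$, let $*$ be one more register, and put $X:=\sum_{j\in T}(*\,j)$.
\begin{enumerate}
\item[(a)] The operators $w(T)$, $w(T\cup\{*\})$ and $X$ commute. On each joint eigenspace, the difference $w(T\cup\{*\})-w(T)$ is $0$ or $1$. Moreover $X\ge1-D$ and $|X|\le w(T)$, and $|X|=w(T)$ if the difference is $1$.
\item[(b)] On registers $1,\dots,s$, the operators $X_j:=\sum_{i<j}(i\,j)$ commute. For every scalar $\kappa$, we have $\sum_{\pi\in S_s}\kappa^{\mathrm{cyc}(\pi)}\pi=\prod_{j}(\kappa+X_j)$, where $\mathrm{cyc}$ counts cycles.
\end{enumerate}
\end{lemma}

Part (a) restates the branching rule: adding a register adds one box, and $X$ equals the column index minus the row index of that box. In particular, $w(T')\preceq w(T)$ for $T'\subseteq T$, and these two widths commute.

\subsection{Access model}

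\begin{definition}[Source-code tester]
\label{def:tester}
A \emph{source code} for $\M$ is a unitary $W$ on a finite-dimensional space $B\otimes E$ such that $\M(X)=\tr_E[W\iota X\iota^\dagger W^\dagger]$. Here $\iota:A\to B\otimes E$ is a known isometry that appends blank ancillas. An $n$-query tester interleaves $n$ applications of controlled-$W$ or controlled-$W^\dagger$ with arbitrary unitaries on $B\otimes E$ and a workspace, and then measures. It may depend on $E$ and $\iota$, and must succeed for every source code of $\M$.
\end{definition}

The choice of $\iota$ is immaterial, since two choices differ by a known unitary. Randomness and intermediate measurements can be purified into the workspace.

\section{Source-Code Upper Bound}

\begin{theorem}[Upper bound]
\label{thm:upper}
For every target and $0<\varepsilon\le2$, Problem~\ref{prob:cert} can be solved with $O(\sqrt{\din}\,\dout/\varepsilon)$ queries by a tester that never rejects under $H_0$. This remains true if $\N$ is unknown and given by source code.
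\end{theorem}

Call a contraction \emph{accessible} if it is the block, between two known subspaces, of a unitary that the tester can apply, invert and control. Adjoints, products and half-differences of accessible contractions are accessible with constant overhead \cite{GSLW19}.

\begin{lemma}[Weyl test]
\label{lem:weyl}
For $i=1,2$, let $K_i:A\to B\otimes E_i$ be accessible contractions and $\K_i(X):=\tr_{E_i}K_iXK_i^\dagger$. With $O(1+\sqrt{ab}/\delta)$ uses of them, one can accept with certainty if $\K_1=\K_2$, and reject with probability at least $2/3$ if $\|J_{\K_1}-J_{\K_2}\|_2\ge\delta$.
\end{lemma}

\begin{proof}
Let $(Y_g)$ be the $b^2$ Weyl unitaries on $B$, and put
\[
 \Delta_g:=K_1^\dagger Y_gK_1-K_2^\dagger Y_gK_2=(\K_1-\K_2)^\dagger(Y_g).
\]
The operators $Y_g/\sqrt b$ form an orthonormal basis, so $\sum_g\|\Delta_g\|_2^2=b\|J_{\K_1}-J_{\K_2}\|_2^2$. The contraction $\frac12\sum_g|g\rangle\langle g|\otimes\Delta_g$ is accessible. Apply it to a uniform superposition over $g$ and one half of a maximally entangled state. The probability of landing in the designated block is
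\[
 \frac{1}{4ab^2}\sum_g\|\Delta_g\|_2^2=\frac{\|J_{\K_1}-J_{\K_2}\|_2^2}{4ab}.
\]
It is $0$ in the first case and at least $\delta^2/(4ab)$ in the second. Amplitude amplification \cite{BHMT02} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $K_1=W\iota$, and let $K_2$ be a dilation of $\N$. By Eqn.~\eqref{eq:diamond}, we may apply Lemma~\ref{lem:weyl} with $\delta=\varepsilon/\sqrt b$.
\end{proof}

\section{Source-Code Lower Bound}

\begin{theorem}[Lower bound]
\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\din,\dout\ge2$, $0<p\le1$ and $0<\varepsilon\le c_0p$, and let $\N'$ be any channel. Every source-code tester for Problem~\ref{prob:cert} with target $\N=(1-p)\N'+p\D$ makes
\[
 \Omega\Big(\sqrt{p\,\din\dout\min\{\din,\dout\}}\,\big/\,\varepsilon\Big)
\]
queries. This holds even for source codes of dimension polynomial in $\din$, $\dout$ and $1/\varepsilon$.
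\end{theorem}

We assemble the proof in Section~\ref{sec:proof}.

\subsection{Hard family and validity checks}
\label{sec:hard}

For an integer $\kappa\ge b$, let $G$ be a $b\times\kappa$ matrix of independent standard complex Gaussians, and put $\rho:=GG^\dagger/\tr GG^\dagger$. This is the induced ensemble of \cite{ZS01}. The state $\rho$ is independent of $\tr GG^\dagger$, whose $s$-th moment is $b\kappa(b\kappa+1)\cdots(b\kappa+s-1)$. Wick's formula gives $\E(GG^\dagger)^{\otimes s}=\sum_\pi\kappa^{\mathrm{cyc}(\pi)}\pi$. So Lemma~\ref{lem:JM}(b) yields
\begin{equation}
\label{eq:wishart}
 \E_\rho(b\rho)^{\otimes s}=\prod_{j=1}^s\frac{\kappa+X_j}{\kappa_{j-1}},\qquad \kappa_j:=\kappa+j/b .
\end{equation}

\begin{lemma}[Output distance]
\label{lem:far}
There are absolute constants $c_0,q_0\in(0,1/4]$ such that, for all $\kappa\ge b\ge2$, we have $\|\rho-\tau\|_1\ge c_0\sqrt{b/\kappa}$ with probability at least $q_0$.
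\end{lemma}

The proof is in Appendix~\ref{app:far}. From now on fix
\[
 \kappa:=\lfloor c_0^2p^2b/\varepsilon^2\rfloor\ge b,\qquad N:=\lceil\sqrt{ah\kappa}\,\rceil .
\]
We will show that $\Omega(N/\sqrt p)$ queries are needed, which is the claimed bound. We repeatedly use
\begin{equation}
\label{eq:N}
 h^{3/2}\le N\le2\sqrt{ah\kappa}\le2a\sqrt\kappa .
\end{equation}

\paragraph{Hard channel family:}
Let $F:=A'\otimes B'$, where $A'\cong A$ and $B'\cong B$. Let $|\Phi\rangle$ be the standard maximally entangled state on $BB'$, with projector $\Phi$. The isometry
\[
 V_I:A\to B\otimes F,\qquad V_I|x\rangle:=|\Phi\rangle_{BB'}|x\rangle_{A'}
\]
dilates $\D$. Draw a Haar-random $v$ independently of $\rho$, and define
\[
 H:=P\otimes b\rho+(I-P)\otimes I\quad\text{on }F,\qquad V_H:=H^{1/2}V_I .
\]
Since $H\succeq0$ and $V_I^\dagger HV_I=I$, the map $V_H$ is an isometry. It dilates
\[
 \M_{v,\rho}(X):=\tr(PX)\rho^{\mathsf T}+\tr((I-P)X)\tau .
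\]
Our alternative is $(1-p)\N'+p\M_{v,\rho}$. The null hypothesis corresponds to $H=I$.

\paragraph{Diamond-distance check:}
On input $P$, the alternative and the target differ by $p\|\rho-\tau\|_1$ in trace norm. By Lemma~\ref{lem:far}, this is at least $\varepsilon$ with probability at least $q_0$.

\paragraph{Source code:}
Take $E:=\C^3\otimes\C^L$ with $L\ge ab$. Then $B\otimes E$ consists of three orthogonal sectors, each a copy of $B\otimes\C^L$. Let $\iota$ map into the first sector, and let $V'$ be a fixed dilation of $\N'$ into the second. Put $u:=\iota-\sqrt{1-p}\,V'$. For an isometry $V$ into the third sector, define
\begin{equation}
\label{eq:W}
 W[V]:=I-(u-\sqrt p\,V)(u-\sqrt p\,V)^\dagger .
\end{equation}
Since $u^\dagger u=(2-p)I$ and $u^\dagger V=0$, this is a reflection, and so it is its own inverse. It satisfies $W[V]\iota=\sqrt{1-p}\,V'+\sqrt p\,V$.

Draw independent uniform phases $z_{jf}$ for $j\in[L]$ and $f\in[ab]$. Let $U$ be the isometry in the polar decomposition of
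\[
 Z:=L^{-1/2}\sum_{j,f}z_{jf}|j\rangle\langle f|\;:\;F\to\C^L .
\]
The tester receives $W[UV_H]$. This is a source code for the alternative, and for $\N$ when $H=I$.

\subsection{Reduction to a recorded experiment}

The \emph{record space} is
\[
 \Rec:=\bigoplus_{T\subseteq[L]}\ \bigotimes_{j\in T}F_j,\qquad F_j=A'_j\otimes B'_j .
\]
Write $t$ for the observable $|T|$, and $F_*$ for a copy of $F$ outside the record. The map $\sS:F_*\otimes\Rec\to\C^L\otimes\Rec$ creates a uniform superposition of labels $|j\rangle$ with $j\notin T$, and moves $F_*$ into the record as $F_j$. It is an isometry on $t<L$, and we set it to zero on $t=L$. Put $\sV_H:=\sS V_H$.

Eqn.~\eqref{eq:W} also makes sense for a contraction $\sV$ into the third sector that acts on an auxiliary space as well. Then $\|u-\sqrt p\,\sV\|\le\sqrt2$ and $\|W[\sV]\|\le1$. In the \emph{recorded experiment}, the record starts empty and queries are answered by $W[\sV_H]$. The tester's own operations do not act on the record.

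\begin{lemma}[Recording]
\label{lem:record}
For $n\ge1$ and $\delta>0$, there is $L=\mathrm{poly}(n,a,b,1/\delta)$ such that the following holds for every fixed $H$ and every $n$-query tester. Its acceptance probability on $W[UV_H]$, averaged over $z$, is within $\delta$ of its acceptance probability in the recorded experiment.
\end{lemma}

The proof is in Appendix~\ref{app:record}. Both there and below, we compare experiments one query at a time.

\begin{lemma}[One-query comparison]
\label{lem:compare}
Let $\sV,\sV'$ be two such contractions, and let $\Gamma$ be a bounded map from the auxiliary space of $\sV$ to that of $\sV'$. For a vector $\psi$, put
\[
 \phi:=(u-\sqrt p\,\sV)^\dagger\psi,\qquad
 \mathsf e^+:=(\sV'\Gamma-\Gamma\sV)\phi,\qquad
 \mathsf e^-:=(\sV'^\dagger\Gamma-\Gamma\sV^\dagger)\psi .
\]
Then $\|W[\sV']\Gamma\psi-\Gamma W[\sV]\psi\|\le\sqrt p\,(\|\mathsf e^+\|+\sqrt2\,\|\mathsf e^-\|)$.
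\end{lemma}

\begin{proof}
The map $\Gamma$ commutes with $u$ and $u^\dagger$, so $(u-\sqrt p\,\sV')^\dagger\Gamma\psi=\Gamma\phi-\sqrt p\,\mathsf e^-$. The vector in question is therefore $\sqrt p\,\mathsf e^++\sqrt p\,(u-\sqrt p\,\sV')\mathsf e^-$.
\end{proof}

For a controlled query, we apply the lemma to the component of the state whose control is on.

\subsection{The record under the null hypothesis}

Fix an $n$-query tester, and assume that
\[
 \nu:=n\sqrt{2p}\le N/8 .
\]
Run the recorded experiment with $H=I$, and delete the component with $t>N$ after each query. Let $\psi_i$ be the resulting sub-normalized vector after $i$ queries and the tester's next unitary. It does not depend on $v$ or $\rho$.

The record has two commuting widths: $w_F$ for permutations of the registers $F_j$, and $w_B$ for permutations of the registers $B'_j$ alone. Put
\[
 \ell:=\lceil N/h^{1/4}\rceil,\qquad \Pi:=\one[w_F\le2\ell]\,\one[w_B\le2\ell].
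\]

\begin{lemma}[Null records]
\label{lem:null}
Each deletion removes a vector of norm at most $\sqrt{2p}\,2^{-N}$. Moreover, for every $i\le n$,
\[
 \langle\psi_i|t^2|\psi_i\rangle\lesssim\nu^2,\qquad \|(I-\Pi)\psi_i\|\le2^{1-h}.
\]
\end{lemma}

\begin{proof}
Let $w$ be one of $t,w_F,w_B$. By Lemma~\ref{lem:JM}, $\sV_I$ raises $w$ by $0$ or $1$, and so $\sV_I^\dagger$ cannot raise it. Suppose that, on $t\le N$ and for all $k\ge k_0$,
\[
 \big\|\one[w=k+1]\,\sV_I\,\one[w=k]\big\|\le\theta .
\]
In the notation of Lemma~\ref{lem:compare}, $W[\sV_I]\psi=\psi-u\phi+\sqrt p\,\sV_I\phi$. Only the last term can raise $w$. Hence $q_{i,k}:=\|\one[w\ge k]\psi_i\|$ satisfies
\[
 q_{i+1,k+1}\le q_{i,k+1}+\sqrt{2p}\,\theta\,q_{i,k}\qquad(k\ge k_0).
\]
By induction, for $k\ge1$,
\begin{equation}
\label{eq:tail}
 q_{i,k_0+k}\le\binom nk(\sqrt{2p}\,\theta)^k\le(e\nu\theta/k)^k .
\end{equation}

For $w=t$, take $k_0=0$ and $\theta=1$. Then $q_{i,N}\le2^{-N}$, which bounds each deletion. Also
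\[
 \langle\psi_i|t^2|\psi_i\rangle\le\sum_{k\ge1}2k\min\{1,(e\nu/k)^{2k}\}\lesssim\nu^2,
\]
as one sees by splitting the sum at $k=2e\nu$.

For either width, let $X=\sum_{j\in T}(*\,j)$ be the corresponding sum of swaps. For $j\ne j'$, the partial trace of $(*\,j)(*\,j')$ over $B'_*$ is unitary. Thus $\|V_I^\dagger(*\,j)(*\,j')V_I\|=1/b$, and
\[
 \|XV_I\|^2\le N+N^2/b\le2N^2/h .
\]
The width can rise from $k$ to $k+1$ only where $|X|=k$. So we may take $k_0=\ell$ and $\theta=\sqrt2N/(\sqrt h\,\ell)$. Eqn.~\eqref{eq:tail} gives $q_{i,2\ell}\le(e\sqrt2/8)^\ell\le2^{-\ell}\le2^{-h}$. Adding the bounds for the two widths completes the proof.
\end{proof}

Call a vector $\xi$ \emph{typical} if it is independent of $(v,\rho)$, is supported on $t\le N$, and satisfies $\|\xi\|\le2$ and $\|(I-\Pi)\xi\|\le2^{2-h}$. It may include $F_*$ and any registers of the tester.

\subsection{Hit weights and the truncation map}

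Fix $v$. Let $P_j$ be $P$ acting on $A'_j$, and call $j$ a \emph{hit} where $P_j=1$. Write $(i\,j)_B$ for the swap of $B'_i$ and $B'_j$. On the record, define
\[
 s:=\sum_{j\in T}P_j,\qquad
 \Xi:=\sum_{\substack{i,j\in T\\ i\ne j}}P_iP_j(i\,j)_B,\qquad
 \widehat H:=\bigotimes_{j\in T}H_j,\qquad
 \Lambda:=\E_\rho\widehat H .
\]
Each of these treats the recorded registers symmetrically. For such an operator $O$, let $O^+$ be the same expression on $T\cup\{*\}$. Then
\begin{equation}
\label{eq:intertwine}
 O\,\sS=\sS\,O^+,\qquad \sS^\dagger O=O^+\sS^\dagger .
\end{equation}

For a fixed set of hits, the \emph{weight} $\Lambda$ is the product in Eqn.~\eqref{eq:wishart}, acting on the registers $B'_j$ of the hits. It commutes with all their permutations. Its $s$ factors are positive, since $\kappa\ge b$, and each is within $2s/\kappa$ of $1$. Consequently
\begin{equation}
\label{eq:Lambda}
 0\prec\Lambda\preceq e^{\Xi/(2\kappa)},\qquad
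 |\min\{\Lambda,2\}-1|\preceq\min\{1,e^{2s^2/\kappa}-1\}\preceq4s^2/\kappa .
\end{equation}
Eqn.~\eqref{eq:wishart} also gives
\begin{equation}
\label{eq:R}
 \Lambda^+=\Lambda R,\qquad R:=I+\frac{P_*Y}{\kappa_s},\qquad Y:=\sum_{j\in T}P_j\Big((*\,j)_B-\frac1b\Big).
\end{equation}
The operators $\Lambda,R,Y,\Xi,s,P_*$ commute, $R\succ0$, and $|R-I|\preceq2P_*s/\kappa$.

We can now define the \emph{truncation map}:
\[
 \Gamma:=\widehat H^{1/2}Q,\qquad Q:=\min\{1,\sqrt{2/\Lambda}\}.
\]
It satisfies $\E_\rho\Gamma^\dagger\Gamma=\Lambda Q^2=\min\{\Lambda,2\}$. We will show that $\Gamma\psi_i$ approximates the state under the alternative. The factor $Q$ matters only on the \emph{high-weight} records
\[
 \Phigh:=\one[\Lambda(1+2s/\kappa)>2].
\]

\begin{lemma}[High-weight contribution]
\label{lem:high}
Every typical $\xi$ satisfies $\E_v\langle\xi|P_*s^2\Phigh|\xi\rangle\lesssim\kappa/(ah)$.
\end{lemma}

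The proof is in Appendix~\ref{app:high}. It is the only place where the bound on the widths is used.

\subsection{Upper bound on the error of one query}

There are two sources of error. The first is that $Q$ changes when a register enters or leaves the record.

\begin{lemma}[Truncation error]
\label{lem:trunc}
Every typical $\xi$ satisfies $\E_{v,\rho}\|(\widehat H^+)^{1/2}(Q^+-Q)\xi\|^2\lesssim N^{-2}$.
\end{lemma}

\begin{proof}
Averaging over $\rho$ gives $\langle\xi|\Lambda^+(Q^+-Q)^2|\xi\rangle$, and all these operators commute. Outside $\Phigh$, both $\Lambda$ and $\Lambda^+$ are at most $2$, so $Q^+=Q$. In general, $Q^+/Q$ lies between $1$ and $R^{-1/2}$. Since $\Lambda Q^2\preceq2$,
\[
 \Lambda^+(Q^+-Q)^2\preceq2R(R^{-1/2}-I)^2\Phigh\preceq2(R-I)^2\Phigh\preceq\frac{8P_*s^2\Phigh}{\kappa^2}.
\]
Now apply Lemma~\ref{lem:high} and Eqn.~\eqref{eq:N}.
\end{proof}

The second source of error is that an inverse query can detect $H_*\ne I$.

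\begin{lemma}[Inverse-query error]
\label{lem:inverse}
Every typical $\xi$ satisfies $\E_{v,\rho}\|\widehat H^{1/2}V_I^\dagger(H_*-I)Q\xi\|^2\lesssim N^{-2}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Averaging over $\rho$.}
We have $V_IV_I^\dagger=\Phi$, acting on $BB'_*$, and $H_*-I=P_*\otimes(b\rho-I)$. Work on the range of $P_*$, with a fixed set of $s$ hits in the record. Introduce a second outside register $B'_\circ$, and let $R_\circ$ be $R$ with $B'_\circ$ in place of $B'_*$. Eqn.~\eqref{eq:wishart} for $s+2$ registers reads
\[
 \E_\rho\big[(b\rho)_*\otimes(b\rho)_\circ\otimes\widehat H\big]
 =\Lambda R\,\frac{\kappa_sR_\circ+(*\,\circ)_B}{\kappa_{s+1}} .
\]
Apply the linear map $O_*\otimes O'_\circ\mapsto O_*\Phi O'_*$ to both sides. It sends $RR_\circ$ to $R\Phi R$. It sends $R\,(*\,\circ)_B$ to $R/b$, because $\sum_{k,l}|k\rangle\langle l|_*\,\Phi\,|l\rangle\langle k|_*=I/b$. Therefore
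\[
 \E_\rho\big[(b\rho)_*\Phi(b\rho)_*\otimes\widehat H\big]
 =\Lambda\,\frac{\kappa_sR\Phi R+R/b}{\kappa_{s+1}}
 \preceq\Lambda\Big(R\Phi R+\frac R{b\kappa}\Big).
\]
The terms linear in $b\rho$ average to $\Lambda R\Phi$ and $\Lambda\Phi R$. Completing the square gives
\[
 \E_\rho\big[(H_*-I)\Phi(H_*-I)\otimes\widehat H\big]
 \preceq\Lambda P_*\Big((R-I)\Phi(R-I)+\frac R{b\kappa}\Big).
\]
Both $\Lambda$ and $Q$ commute with the bracket, and $\Lambda Q^2\preceq2$. By Eqn.~\eqref{eq:R}, the quantity in the lemma is thus at most
\begin{equation}
\label{eq:two}
 \frac2{\kappa^2}\,\E_v\|\Phi P_*Y\xi\|^2+\frac2{b\kappa}\,\E_v\langle\xi|P_*(1+2s/\kappa)|\xi\rangle .
\end{equation}

\textbf{Step 2: Averaging over $v$.}
By Eqns.~\eqref{eq:haar} and~\eqref{eq:N},
\[
 \|\E_vP_*(1+2s/\kappa)\|\le\frac1a+\frac{4N}{a^2\kappa}\lesssim\frac1a
\]
on $t\le N$. So the second term in Eqn.~\eqref{eq:two} is $\lesssim1/(ab\kappa)\lesssim N^{-2}$.

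The first term is block diagonal in $T$, so fix $T$. Put $K_j:=\Phi((*\,j)_B-1/b)$, so that $\Phi P_*Y\xi=\sum_jP_*P_jK_j\xi$. The vectors $K_j\xi$ do not depend on $v$. Expanding the square, Eqn.~\eqref{eq:haar} and Cauchy--Schwarz give
\[
 \E_v\|\Phi P_*Y\xi\|^2\le\Big(\frac2{a^2}+\frac{6N}{a^3}\Big)\sum_j\|K_j\xi\|^2 .
\]
Taking partial traces over $B'_*$ shows that
\[
 K_jK_j^\dagger=(1-b^{-2})\Phi,\qquad K_jK_{j'}^\dagger=\big(b^{-1}(j\,j')_B-b^{-2}\big)\Phi\quad(j\ne j').
\]
Hence the block matrix $[K_jK_{j'}^\dagger]$ has norm at most $1+2N/b$, and so does $\sum_jK_j^\dagger K_j$. By Eqn.~\eqref{eq:N}, each of $1$, $N/a$, $N/b$ and $N^2/(ab)$ is $\lesssim a\kappa/h$. The first term in Eqn.~\eqref{eq:two} is therefore
\[
 \lesssim\frac{(1+N/a)(1+N/b)}{a^2\kappa^2}\lesssim\frac1{ah\kappa}\lesssim N^{-2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:proof}

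\begin{proof}
Let $\psi$ be the component of $\psi_i$ whose control is on. Apply Lemma~\ref{lem:compare} with $\sV=\sV_I$ and $\sV'=\sV_H$, and put $\chi:=\sS^\dagger\psi$. Here $\sS^\dagger$ acts on the third sector and annihilates the other two. By Eqn.~\eqref{eq:intertwine},
\begin{align*}
 \mathsf e^+&=\sS(\widehat H^+)^{1/2}(Q-Q^+)V_I\phi,\\
 \mathsf e^-&=V_H^\dagger(\widehat H^+)^{1/2}(Q^+-Q)\chi+\widehat H^{1/2}V_I^\dagger(H_*-I)Q\chi .
\end{align*}
Removing a register from the record cannot increase its size or its widths. So $V_I\phi$ and $\chi$ are typical by Lemma~\ref{lem:null}. Lemmas~\ref{lem:trunc} and~\ref{lem:inverse} now show that each query contributes an error $\lesssim\sqrt p/N$, in root mean square over $(v,\rho)$. Each deletion contributes at most $2\sqrt p\,2^{-N}$, since $\E\Gamma^\dagger\Gamma\preceq2$.

The map $\Gamma$ fixes the empty record and commutes with the tester's unitaries. Let $\psi^H$ and $\psi^I$ be the final vectors of the recorded experiments under the alternative and the null, without deletions. Summing over the queries gives
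\[
 \big(\E_{v,\rho}\|\psi^H-\Gamma\psi_n\|^2\big)^{1/2}\lesssim\nu/N,\qquad \|\psi^I-\psi_n\|\lesssim\nu/N .
\]
The accepting projector $\mathsf P$ does not act on the record, so
\[
 \E_\rho\|\mathsf P\Gamma\psi_n\|^2=\langle\psi_n|\mathsf P\otimes\min\{\Lambda,2\}|\psi_n\rangle .
\]
Eqn.~\eqref{eq:haar} gives $\E_vs^2\preceq t/a+2t^2/a^2$. Together with Eqn.~\eqref{eq:Lambda} and Lemma~\ref{lem:null}, this yields
\[
 \Big|\E_{v,\rho}\|\mathsf P\Gamma\psi_n\|^2-\|\mathsf P\psi_n\|^2\Big|
 \le\frac4\kappa\,\E_v\langle\psi_n|s^2|\psi_n\rangle
 \lesssim\frac\nu{a\kappa}+\frac{\nu^2}{a^2\kappa}\lesssim\frac\nu N .
\]
Thus the two recorded experiments have average acceptance probabilities within $O(\nu/N)$ of each other.

Choose an absolute constant $c>0$ so small that $n\le cN/\sqrt p$ ensures $\nu\le N/8$ and makes this difference at most $q_0/4$. Choose $L$ from Lemma~\ref{lem:record} for $\lceil cN/\sqrt p\,\rceil$ queries and $\delta=q_0/8$. Since $N/\sqrt p\lesssim\sqrt a\,b/\varepsilon$, this $L$ is polynomial in $a$, $b$ and $1/\varepsilon$. For any tester with at most $cN/\sqrt p$ queries, the average acceptance probabilities on $W[UV_I]$ and $W[UV_H]$ then differ by at most $q_0/2$.

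Now take a tester for Problem~\ref{prob:cert}, and repeat it a constant number of times to reduce its error to $q_0/10$. It accepts the null with probability at least $1-q_0/10$. By the diamond-distance check, it accepts the random alternative with probability at most $1-9q_0/10$. The gap exceeds $q_0/2$, so the tester makes $\Omega(N/\sqrt p)=\Omega(\sqrt{pabh}/\varepsilon)$ queries.
\end{proof}

\section{Tight Bound for Depolarized Gates}

\begin{theorem}[Depolarized gates]
\label{thm:gate}
Let $\mathcal U$ be a unitary channel in dimension $d\ge2$, and let $0<p\le1$ and $0<\varepsilon\le c_0p$. Problem~\ref{prob:cert} with target $\N=(1-p)\mathcal U+p\D$ has query complexity $\Theta((\sqrt d+\sqrt p\,d^{3/2})/\varepsilon)$.
\end{theorem}

The tester can undo $\mathcal U$ on the output, so we assume that $\mathcal U$ is the identity.

\subsection{Proof of the lower bound}

Theorem~\ref{thm:lower} gives the second term. For the first term we may assume $p\le1/2$, and we use the search argument of \cite{BBBV97,JO26}.

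In Eqn.~\eqref{eq:W}, let $V$ be a fixed dilation of $\D$, and write $W=I-yy^\dagger$ with $y:=u-\sqrt p\,V$. Obtain $W_v$ by replacing $V'$ with $V'e^{4i\varepsilon P}$. The resulting channel is at diamond distance $2(1-p)\sin(2\varepsilon)\ge\varepsilon$ from $\N$. For every vector $\psi$,
\[
 \|(W_v-W)\psi\|\le4\varepsilon\big(\sqrt2\,\|PV'^\dagger\psi\|+\|Py^\dagger\psi\|\big).
\]
For a state $\psi$ of the null run, the right side has mean $\lesssim\varepsilon/\sqrt d$ over $v$. Summing over the queries shows that $\Omega(\sqrt d/\varepsilon)$ of them are needed. \qed

\subsection{Proof of the upper bound}

Write $W\iota=\sum_kA_k\otimes|k\rangle$, and split $A_k=\alpha_kI+\tilde A_k$ with $\tr\tilde A_k=0$. Put
\[
 \alpha:=\sum_k|\alpha_k|^2,\qquad C:=\sum_k\bar\alpha_k\tilde A_k,\qquad \mathcal B(X):=\sum_k\tilde A_kX\tilde A_k^\dagger .
\]
Then
\begin{equation}
\label{eq:split}
 \M(X)=\alpha X+CX+XC^\dagger+\mathcal B(X),\qquad \mathcal B^\dagger(I)=(1-\alpha)I-C-C^\dagger .
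\end{equation}
The four summands of $\M$ are the four blocks of $J_\M$ with respect to the maximally entangled vector and its orthogonal complement. In particular, they depend only on $\M$. For the target we have $C=0$ and $\alpha=1-p'$, where $p':=p(1-d^{-2})$. Call its last summand $\mathcal B_0$.

Let $\gamma>0$ be a small absolute constant. We run two tests, and accept if both accept.

\paragraph{First test:}
Apply Lemma~\ref{lem:weyl} to $\M$ and $\N$ with $\delta=\gamma\varepsilon\sqrt d$. This costs $O(\sqrt d/\varepsilon)$ queries. Since
\[
 \|J_\M-J_\N\|_2^2\ge d^2|\alpha-1+p'|^2+2d\|C\|_2^2,
\]
it remains to reject those $\varepsilon$-far channels with $|\alpha-1+p'|\le\gamma\varepsilon$ and $\|C\|\le\gamma\varepsilon$. By Eqn.~\eqref{eq:split}, they satisfy
\begin{equation}
\label{eq:remaining}
 \|\mathcal B-\mathcal B_0\|_\diamond\ge(1-3\gamma)\varepsilon,\qquad \|\mathcal B^\dagger(I)-p'I\|\le3\gamma\varepsilon .
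\end{equation}

\paragraph{Second test:}
We amplify the noise part $\mathcal B$ before testing it. Applying $W\iota$ to half of a maximally entangled state, and projecting back onto that state, leaves $|\eta\rangle:=\sum_k\alpha_k|k\rangle$ in the environment. Hence
\[
 K:=\tfrac12(W\iota-I\otimes|\eta\rangle)
\]
is accessible with $O(1)$ queries. It dilates $\mathcal B/4$.

Put $x_0:=p'/4$. Let $m=\Theta(p^{-1/2})$ be the largest odd integer with $m\arcsin\sqrt{2x_0}\le\pi/2$. Oblivious amplitude amplification \cite{GSLW19} makes
\[
 \tilde K:=K\,g(K^\dagger K),\qquad g(x):=\frac{\sin(m\arcsin\sqrt x)}{\sqrt x},
\]
accessible with $O(m)$ queries. On $[x_0/2,2x_0]$ we have $g=\Theta(p^{-1/2})$ and $|g'|\lesssim p^{-3/2}$.

Let $S:=g(K^\dagger K)/g(x_0)$ and $\beta:=g(x_0)^2/4=\Theta(1/p)$. Then $\tilde K$ dilates the map $X\mapsto\beta\,\mathcal B(SXS)$. Under $H_0$, this is exactly the known map $\beta\mathcal B_0$.

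Under Eqn.~\eqref{eq:remaining}, the spectrum of $K^\dagger K$ lies in $[x_0/2,2x_0]$, because $\varepsilon\le p$. So $\|S-I\|\lesssim\gamma\varepsilon/p$. Also $\|\mathcal B\|_\diamond=\|\mathcal B^\dagger(I)\|\le2p$. Inserting $S$ thus changes $\mathcal B$ by $O(\gamma\varepsilon)$ in diamond norm. For small $\gamma$, the amplified map is therefore $\Omega(\varepsilon/p)$-far from $\beta\mathcal B_0$.

By Eqn.~\eqref{eq:diamond} and Lemma~\ref{lem:weyl}, this is detected with $O(d^{3/2}p/\varepsilon)$ uses of $\tilde K$. That amounts to $O(\sqrt p\,d^{3/2}/\varepsilon)$ queries. \qed

\appendix

\section{Output distance}
\label{app:far}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Put $\Delta:=\rho-\tau$. Eqn.~\eqref{eq:wishart} with $s=2$ gives
\[
 \E\|\Delta\|_2^2=\frac{b^2-1}{b(b\kappa+1)}\ge\frac1{2\kappa}.
\]
For $x\ge0$, we have $\|GG^\dagger-\kappa I\|\lesssim\sqrt{\kappa(b+x)}+b+x$ with probability at least $1-2e^{-x}$. This is \cite[Theorem~4.6.1]{Ver18}, applied to the stacked real and imaginary parts of $G$. Since $\kappa\ge b$, it follows that $\E\|GG^\dagger-\kappa I\|^4\lesssim(b\kappa)^2$.

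The matrix $\tr(GG^\dagger)\Delta$ is the traceless part of $GG^\dagger-\kappa I$, so its norm is at most $2\|GG^\dagger-\kappa I\|$. The trace is independent of $\Delta$ and has fourth moment at least $(b\kappa)^4$. Hence $\E\|\Delta\|^4\lesssim(b\kappa)^{-2}$.

From $\|\Delta\|_2^2\le\|\Delta\|_1\|\Delta\|$ and Cauchy--Schwarz, we get $\E\|\Delta\|_1^2\gtrsim b/\kappa$. From $\|\Delta\|_1\le b\|\Delta\|$, we get $\E\|\Delta\|_1^4\lesssim(b/\kappa)^2$. The Paley--Zygmund inequality for $\|\Delta\|_1^2$ finishes the proof.
\end{proof}

\section{The recording lemma}
\label{app:record}

\begin{proof}[Proof of Lemma~\ref{lem:record}]
Put $D:=ab$, and let $L>Dn$. Let $\mathcal F$ send the basis vector of $\Rec$ with labels $T$ and entries $(f_j)_{j\in T}$ to the monomial $\prod_{j\in T}z_{jf_j}$. This is an isometry into the square-integrable functions of $z$, on which $Z$ and $U$ act pointwise. Below, $\xi$ is a unit vector supported on $t\le n$, possibly including tester registers.

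\paragraph{Step 1: $Z$ stores a register.}
For $\xi=\sum_f|f\rangle\xi_f$, we have
\[
 Z\mathcal F\xi=L^{-1/2}\sum_{j,f}|j\rangle\,z_{jf}\,\mathcal F\xi_f .
\]
The terms with $j\notin T$ sum to $\mathcal F\sS\sqrt{1-t/L}\,\xi$. By Cauchy--Schwarz over $f$, the remaining terms have squared norm at most $\frac DL\sum_j\|\one[j\in T]\xi\|^2\le Dn/L$. Thus $\|(Z\mathcal F-\mathcal F\sS)\xi\|\le2\sqrt{Dn/L}$.

\paragraph{Step 2: $Z^\dagger$ retrieves a register.}
For $\xi=\sum_j|j\rangle\xi_j$, we have
\[
 Z^\dagger\mathcal F\xi=L^{-1/2}\sum_{j,f}|f\rangle\,\bar z_{jf}\,\mathcal F\xi_j .
\]
The terms in which $\bar z_{jf}$ cancels a factor of the monomial sum to $\mathcal F\sqrt{1-t/L}\,\sS^\dagger\xi$. Every other term has exactly one negative exponent. That exponent identifies $(j,f)$, and hence the original monomial. These terms are therefore orthogonal, with total squared norm at most $D/L$. Thus $\|(Z^\dagger\mathcal F-\mathcal F\sS^\dagger)\xi\|\le2\sqrt{Dn/L}$.

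\paragraph{Step 3: Replacing $Z$ by $U$.}
The matrix $Z^\dagger Z$ has unit diagonal, and each other entry is an average of $L$ independent uniform phases. By Hoeffding's inequality,
\[
 \|U-Z\|\le\|Z^\dagger Z-I\|\le DL^{-1/4}
\]
except with probability at most $4D^2e^{-\sqrt L/4}$. We always have $\|U-Z\|\le2\sqrt D$. There are at most $(LD+1)^n$ monomials, so $\|(\mathcal F\xi)(z)\|^2\le(LD+1)^n$ for every $z$. On $t\le n$, the operators $U\mathcal F-\mathcal F\sS$ and $U^\dagger\mathcal F-\mathcal F\sS^\dagger$ therefore have norm at most
\[
 \zeta:=2\sqrt{Dn/L}+DL^{-1/4}+4D^{3/2}(LD+1)^{n/2}e^{-\sqrt L/8}.
\]

Apply Lemma~\ref{lem:compare} to each query, with $\Gamma=\mathcal F$, $\sV=\sV_H$ and $\sV'=UV_H$. The final vectors, and hence the acceptance probabilities, differ by $O(n\zeta)$. This is at most $\delta$ for some $L$ polynomial in $n$, $D$ and $1/\delta$.
\end{proof}

\section{High-weight contribution}
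\label{app:high}

We first bound sums over distinct indices. Let $T'$ be a set of at most $N$ identical registers. A \emph{family} $o$ is a fixed contraction applied to a variable register $j\in T'$ and some fixed registers outside $T'$. We write $o(j)$ for the resulting operator. For families whose outside registers are pairwise disjoint, put
\[
 \Sigma(o_1,\dots,o_q):=\sum_{j_1,\dots,j_q\in T'\text{ distinct}}o_1(j_1)\cdots o_q(j_q).
\]
These sums commute with permutations of $T'$, so they preserve the subspace $w(T')\le2\ell$.

\begin{lemma}[Distinct indices]
\label{lem:distinct}
With all norms taken on that subspace,
\[
 \|\Sigma(o_1,\dots,o_q)\|\le q!\prod_{r=1}^q\beta(o_r),\qquad \beta(o):=\max\{\|\Sigma(o)\|,\sqrt N\}.
\]
\end{lemma}

\begin{proof}
Operators from different families commute when their indices differ. Separating the terms with $j_q=j_r$ gives
\[
 \Sigma(o_1,\dots,o_q)=\Sigma(o_1,\dots,o_{q-1})\Sigma(o_q)-\sum_{r<q}\Sigma(o_1,\dots,o_ro_q,\dots,o_{q-1}).
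\]
The merged family satisfies $\beta(o_ro_q)\le N\le\beta(o_r)\beta(o_q)$. The claim follows by induction on $q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:high}]
All operators below are block diagonal in $T$, so fix $T$ with $|T|\le N$.

\paragraph{Step 1: Reduction to a moment.}
By Eqn.~\eqref{eq:Lambda}, on $\Phigh$ we have $\Xi/2+2s>\kappa\ln2$, and hence $\max\{|\Xi|,s\}>\kappa/4$. Therefore
\[
 P_*s^2\Phigh\preceq(4/\kappa)^{24}\big(P_*s^2\Xi^{24}+P_*s^{26}\big).
\]
Expand $s^k$ and use Eqn.~\eqref{eq:haar} together with $N/a\le2\sqrt\kappa$. This gives $\|\E_vP_*s^k\|\lesssim\kappa^{k/2}/a$ for $k\le50$. Since $\kappa\ge h$, the term with $s^{26}$ is within the claimed bound.

Put $M:=\E_vP_*s^2\Xi^{24}\succeq0$. Since $|\Xi|\preceq s^2$, we have $\|M\|\lesssim\kappa^{25}/a$. We will prove
\begin{equation}
\label{eq:goal}
 \|M\Pi\|\lesssim\kappa^{25}/(ah).
\end{equation}
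This suffices, because a typical $\xi$ then satisfies
\[
 \langle\xi|M|\xi\rangle\le2\|M\Pi\|\,\|\xi\|^2+2\|M\|\,\|(I-\Pi)\xi\|^2\lesssim\kappa^{25}/(ah).
\]

\paragraph{Step 2: Expansion into permutations.}
The product $s^2\Xi^{24}$ is a sum over $50$ indices in $T$, namely two single indices and $24$ pairs. Group the terms according to which indices coincide. Consider a pattern with $k=50-g$ distinct indices. By Eqn.~\eqref{eq:haar}, it contributes a scalar of size at most $a^{-k-1}$ times a sum of $(k+1)!$ operators of the form
\begin{equation}
\label{eq:term}
 \sum_{\text{distinct values of the $k$ indices}}\pi\otimes\sigma .
\end{equation}
Here $\pi$ is a fixed permutation of the $A'$ registers of $*$ and the $k$ indices. The operator $\sigma$ is the product of the $24$ swaps on the $B'$ registers. The number of patterns and permutations is an absolute constant.

Call a pair \emph{isolated} if neither of its indices coincides with any other. At most $2g$ of the $50$ indices take part in a coincidence, so at least $24-2g$ pairs are isolated.

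Pick one index from each isolated pair. Either at least half of these are fixed by $\pi$, or at least half are moved by $\pi$. Keep the larger class. Each index has at most two neighbours in its cycle of $\pi$, so we can keep at least a third of this class with no two being neighbours. We obtain indices $j_1,\dots,j_q$, with partners $i_1,\dots,i_q$ in their pairs, where
\[
 q\ge(24-2g)/6 .
\]

\paragraph{Step 3: Summing over the chosen indices.}
Fix the values of the other $k-q$ indices, and let $T'$ consist of the remaining labels in $T$.

Suppose first that the chosen indices are moved by $\pi$. The images $\pi(j_r)$ are distinct, and none of them is a chosen index. So $\pi=\prod_r(j_r\ \pi(j_r))\,\pi_0$, where $\pi_0$ fixes every $j_r$. Similarly $\sigma=\prod_r(j_r\ i_r)_B\,\sigma_0$, where $\sigma_0$ does not involve any $j_r$. The sum over the chosen indices is therefore
\[
 \Sigma(o_1,\dots,o_q)\,(\pi_0\otimes\sigma_0),
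\]
where $o_r(j)$ swaps $F_j$ with the composite register $A'_{\pi(j_r)}\otimes B'_{i_r}$. These composite registers are pairwise disjoint.

On the range of $\Pi$, the registers $(F_j)_{j\in T'}$ have width at most $2\ell$. The operator $\pi_0\otimes\sigma_0$ acts outside $T'$ and preserves this property. By Lemma~\ref{lem:JM}(a), with the composite register in the role of $*$, each $\Sigma(o_r)$ has norm at most $2\ell$ there. Since $2\ell\ge\sqrt N$, Lemma~\ref{lem:distinct} bounds the sum by $q!(2\ell)^q$.

If the chosen indices are fixed by $\pi$, let $o_r(j)$ swap only $B'_j$ with $B'_{i_r}$. The same argument, with $w_B$ in place of $w_F$, gives the same bound.

\paragraph{Step 4: Conclusion.}
There are at most $N^{k-q}$ values of the other indices, and $\ell/N\le2h^{-1/4}$. So each operator in Eqn.~\eqref{eq:term} contributes to $\|M\Pi\|$ an amount
\[
 \lesssim\frac{N^{k-q}\ell^q}{a^{k+1}}\lesssim\frac{\kappa^{25-g/2}}{a}\,h^{-q/4}\le\frac{\kappa^{25}}a\,h^{-g/2-q/4}.
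\]
Finally, $g/2+q/4\ge g/2+1-g/12\ge1$. This proves Eqn.~\eqref{eq:goal}.
\end{proof}

\section{Corollary proof}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:SR}]
For two unknown channels, Theorem~\ref{thm:upper} gives the upper bound. Fixing one of them to be $\D$ gives the lower bound, by Theorem~\ref{thm:lower} with $p=1$.

For Problem~\ref{prob:SR}, let $\M'(X):=\tr(X)\M(I/a)$. One call to $W$ implements a source code for $\M'$: move the input to the environment, and feed $W$ half of a maximally entangled state. If $\M$ is a state-replacement channel, then $\M'=\M$. If $\M$ is $\varepsilon$-far from all such channels, then it is $\varepsilon$-far from $\M'$. So Theorem~\ref{thm:upper} applies.

For the lower bound we argue as in \cite{GJD26}. The channel $\M_{v,\rho}$ outputs $\rho^{\mathsf T}$ on $v$, and $\tau$ on inputs orthogonal to $v$. By the triangle inequality, its distance from every state-replacement channel is at least $\frac12\|\rho-\tau\|_1$. The null channel $\D$ is itself a state-replacement channel. The proof of Theorem~\ref{thm:lower}, with $p=1$ and $2\varepsilon$ in place of $\varepsilon$, therefore applies to Problem~\ref{prob:SR}.
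\end{proof}

\end{document}
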